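# EXACT MINIMAX RISK FOR LAGUERRE DECONVOLUTION WITH STABLE-LIKE NONNEGATIVE NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the density $f$ of a nonnegative variable from *i.i.d.* observations $Z_i=X_i+\Sigma_i$, where the noise is nonnegative and has a known density which is flat at the origin. Our results cover every infinitely divisible noise such that $\log\mathbb Ee^{-t\Sigma_1}\sim-\kappa t^\alpha$ as $t\to\infty$, with $0<\alpha<1$. Examples are the positive stable, inverse Gaussian and inverse Gamma laws. For these noises, the minimax $\mathbb L^2$-risk over the densities of a Sobolev-Laguerre ball of index $s>0$ is equivalent to a constant times $(\log n)^{-s(1+1/\alpha)}$. The constant is given by a harmonic measure in an explicit plane domain. With its best deterministic dimension, the Laguerre projection estimator reaches the rate but misses the constant. A weighted ridge estimator reaches both, without knowledge of the ball.

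**Keywords.** Adaptive estimation. Exact constant. Harmonic measure. Laguerre basis. One-sided noise. Supersmooth deconvolution.

**MSC2020.** 62G07 - 62C20 - 30C85

## 1. Introduction

This paper determines how many Laguerre coefficients of a density can be recovered through a nonnegative noise which is very unlikely to be small. We observe

$$Z_i=X_i+\Sigma_i,\qquad i=1,\dots,n, \tag{1}$$

where $(X_i)$ and $(\Sigma_i)$ are independent sequences of nonnegative *i.i.d.* variables. The density $f_\Sigma$ of the noise is known, and the density $f$ of $X_1$ is to be estimated.

In the Laguerre basis, convolution by $f_\Sigma$ acts on the first $m$ coefficients as a triangular Toeplitz matrix $\mathbf\Sigma_m$. Comte *et al.* (2017) and Vareschi (2015) use this fact in regression. Mabon (2017) inverts $\mathbf\Sigma_m$ to estimate $f$ in model (1), Comte and Genon-Catalot (2018) improve her risk bound, and Dussap (2021) treats several variables. The rates in these works are computed when $\|\mathbf\Sigma_m^{-1}\|$ grows polynomially, as it does for Gamma noise. This leaves out the inverse Gaussian law, and all the usual laws whose density vanishes to infinite order at $0$. We know of no minimax result on Sobolev-Laguerre balls for them.

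On the whole line, supersmooth noise is well understood. If its characteristic function decays like $e^{-c|t|^\alpha}$, the rate on a Sobolev ball of index $s$ is $(\log n)^{-2s/\alpha}$ (see Fan (1991), Meister (2009)). The bias dominates, and in problems of this kind a plain cut-off estimator typically attains the exact constant (Efromovich (1997), Butucea and Tsybakov (2008)). It is natural to ask whether the same holds for the Laguerre cut-off on the Laguerre ellipsoids.

The answer is negative. Suppose that the Laplace transform of the noise has no zero and behaves like $\exp(-\kappa p^\alpha)$, $0<\alpha<1$, in the sense of (A1) below. Suppose also that the noise is infinitely divisible or has all its moments. For $k>0$, set

$$m_n(k)=\frac{\alpha}{2\kappa^{1/\alpha}}\left(\frac{k\log n}{2(1+\alpha)}\right)^{1+1/\alpha},\qquad\qquad d=(1-2^{\alpha-1})^{1/(1+\alpha)}<1. \tag{2}$$

At dimension $m_n(k)$, the squared Frobenius norm of $\mathbf\Sigma_m^{-1}$ is $n^{k+o(1)}$. We exhibit three distinct thresholds $1<1/d<k_\alpha$.

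- The collection of models of Comte and Genon-Catalot (2018) stops at $m_n(1)$.
- The variance of the projection estimator actually explodes at $m_n(1/d)$.
- The data determine the coefficients up to $m_n(k_\alpha)$. The minimax risk over the densities of $W^s_L(D)$ is equivalent to $D\,m_n(k_\alpha)^{-s}$, for all $s,D>0$.

Here $k_\alpha$ is the normal derivative of a harmonic measure in a domain depending only on $\alpha$.

The reduction of a linear estimation problem to a deterministic extremal problem is classical (Donoho (1994)). We solve the extremal problem by running the stable convolution semigroup at complex times. The holomorphy of this semigroup in a sector goes back to Yosida (1960). Phragmén-Lindelöf arguments are used in a similar spirit by Dardé and Ervedoza (2019) to bound the observability constant of the heat equation.

Section 2 introduces the spaces, the assumptions and the constant $k_\alpha$. The projection estimator is studied in Section 3. Section 4 gives the new estimator and the lower bound, and Section 5 some comments. All proofs are in Section 6. The Appendix states the classical theorems that we use.

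## 2. About the basis, the noise and the constant

### 2.1. Laguerre basis and Sobolev-Laguerre balls

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and the norm of $\mathbb L^2(\mathbb R^+)$. The functions $\varphi_j(x)=\sqrt2L_j(2x)e^{-x}$, $j\ge0$, where $L_j$ is the Laguerre polynomial, form an orthonormal basis. For $s,D>0$, let

$$a_j(f)=\langle f,\varphi_j\rangle,\qquad f_m=\sum_{j<m}a_j(f)\varphi_j,\qquad |f|_s^2=\sum_{j\ge0}j^sa_j^2(f).$$

We denote by $\mathcal F_s(D)$ the set of probability densities in $W_L^s(D)=\{f\in\mathbb L^2(\mathbb R^+):|f|_s^2\le D\}$. It contains $e^{-x}$, for which $|\cdot|_s=0$. Its elements satisfy $\|f\|^2\le2+D$ and $\|f-f_m\|^2\le Dm^{-s}$. The minimax risk is

$$\mathcal R_n(s,D)=\inf_{\hat f}\sup_{f\in\mathcal F_s(D)}\mathbb E\|\hat f-f\|^2,$$

where the infimum is over all estimators based on (1).

### 2.2. Assumptions on the noise

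Let $\mathbb H=\{p:\Re p>0\}$ and $\Phi(p)=\mathbb Ee^{-p\Sigma_1}$ for $p\in\overline{\mathbb H}$. Powers of complex numbers are principal. We fix $\kappa>0$ and $0<\alpha<1$, and consider two assumptions.

**(A1)** $\Phi$ has no zero in $\overline{\mathbb H}$, and $\log|\Phi(p)|=-\kappa\Re(p^\alpha)+o(|p|^\alpha)$ as $|p|\to\infty$ in $\overline{\mathbb H}$.

**(A2)** $\Sigma_1$ is infinitely divisible, or has moments of all orders.

Under (A1), $f_\Sigma$ can be taken bounded and continuous. Assumption (A2) is only needed for the minimax lower bound. For infinitely divisible laws, (A1) can be read from the distribution function $F_\Sigma$ near $0$. Set

$$I_\kappa(x)=\sup_{t>0}(\kappa t^\alpha-tx)=(1-\alpha)\kappa^{1/(1-\alpha)}(\alpha/x)^{\alpha/(1-\alpha)}.$$

**Proposition 2.1.** *Let $\Sigma_1\ge0$ be infinitely divisible. If $\log\Phi(t)\sim-\kappa t^\alpha$ as $t\to+\infty$, or equivalently if $\log F_\Sigma(x)\sim-I_\kappa(x)$ as $x\downarrow0$, then (A1) and (A2) hold.*

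This applies to positive stable and tempered stable laws. It also applies to densities proportional to $x^{r-1}e^{-a/x-bx}$ with $a>0$ and $b\geq 0$, which are infinitely divisible (Barndorff-Nielsen and Halgreen (1977)). These include the inverse Gaussian, inverse Gamma and Lévy laws, and have $\alpha=1/2$, $\kappa=2\sqrt a$.

### 2.3. The constant $k_\alpha$

Consider the curve $\Gamma$ parametrized by

$$\gamma(y)=\Big(1-\big(\tfrac12-iy\big)^{1-\alpha}\Big)^{1/(1+\alpha)},\qquad y\in\mathbb R. \tag{3}$$

By Proposition 2.2 below, it is a graph over the imaginary axis and lies in $\mathbb H$. Let $\Omega$ be the region between $i\mathbb R$ and $\Gamma$. Let $\omega$ be the bounded harmonic function on $\Omega$ equal to $0$ on $i\mathbb R$ and to $1$ on $\Gamma$. We extend $\omega$ by $1$ to the right of $\Gamma$, and define

$$k_\alpha=\lim_{u\downarrow0}\frac{\omega(u)}{u}. \tag{4}$$

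**Proposition 2.2.**

1. *We have $\Gamma=\{U(v)+iv:v\in\mathbb R\}$, where $U$ is positive, even, real analytic, Lipschitz, strictly decreasing on $\mathbb R^+$, and $U(0)=d$.*
2. *For $u>0$ and $v\in\mathbb R$, $\omega(u+iv)\ge\omega(u)$.*
3. *The limit (4) exists, and $1<d\,k_\alpha\le4/\pi$.*

## 3. Projection estimator of $f$

### 3.1. Order of the variance

The lower triangular Toeplitz matrix $\mathbf\Sigma_m$ has first column $2^{-1/2}(a_j(f_\Sigma)-a_{j-1}(f_\Sigma))$, $0\le j<m$, with $a_{-1}=0$. The estimator of Mabon (2017) is

$$\tilde f_m=\sum_{j<m}\Big(\frac1n\sum_{i=1}^n\vartheta_j(Z_i)\Big)\varphi_j,\qquad(\vartheta_j)_{j<m}=\mathbf\Sigma_m^{-1}(\varphi_j)_{j<m}.$$

It is unbiased for $f_m$, so that

$$\mathbb E\|\tilde f_m-f\|^2=\|f-f_m\|^2+\frac{V_m(f)-\|f_m\|^2}{n},\qquad V_m(f)=\sum_{j<m}\mathbb E\vartheta_j^2(Z_1). \tag{5}$$

Let $Q(m)=\inf_{R>0}(4m/R+2\kappa R^\alpha)$. This is a multiple of $m^{\alpha/(1+\alpha)}$, and $Q(m_n(k))=k\log n$.

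**Proposition 3.1.** *Assume (A1). As $m\to\infty$,*

$$\log\|\mathbf\Sigma_m^{-1}\|_{\rm op}^2\sim\log\|\mathbf\Sigma_m^{-1}\|_F^2\sim Q(m),\qquad\log\sup_fV_m(f)\sim d\,Q(m),$$

*where the supremum is over all densities on $\mathbb R^+$. Moreover, $\log V_m(f)\sim d\,Q(m)$ for $f(x)=e^{-x}$.*

### 3.2. Exact maximal risk

**Theorem 3.1.** *Assume (A1), and let $s,D>0$.*

1. *We have $\displaystyle\inf_{m\ge1}\sup_{f\in\mathcal F_s(D)}\mathbb E\|\tilde f_m-f\|^2\sim D\,m_n(1/d)^{-s}$.*
2. *If a data-driven dimension $\tilde m$ takes its values in $\{m:\|\mathbf\Sigma_m^{-1}\|_F^2\le n\}$, then*
$$\sup_{f\in\mathcal F_s(D)}\mathbb E\|\tilde f_{\tilde m}-f\|^2\ge(1+o(1))\,D\,m_n(1)^{-s}.$$

The second statement applies to the selection rule of Comte and Genon-Catalot (2018, Section 5.1). For $\alpha=1/2$, the ratio of the two bounds is $(6+4\sqrt2)^s\simeq11.7^s$.

## 4. Weighted ridge estimator of $f$

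### 4.1. Estimation strategy and risk bound

The density of $Z_1$ is very small near $0$, and observations there should be weighted accordingly. Set

$$\nu(x)=\max_{0\le y\le x}f_\Sigma(y),\qquad Ag=\frac{g\star f_\Sigma}{\sqrt\nu}.$$

Every density $f$ satisfies $f\star f_\Sigma\le\nu$. Under (A1), $\nu(x)>0$ for $x>0$, since $\Phi(t)$ would otherwise decay exponentially. The operator $A$ is bounded on $\mathbb L^2(\mathbb R^+)$: use $|g\star f_\Sigma|\le\nu\|g\|$ on $[0,1]$ and Young's inequality on $[1,\infty)$. We define

$$\check f=\arg\min_{g\in\mathbb L^2(\mathbb R^+)}\Big\{\|Ag\|^2-\frac2n\sum_{i=1}^n\frac{(g\star f_\Sigma)(Z_i)}{\nu(Z_i)}+\frac{\|g\|^2}n\Big\},\qquad\hat f_m=\sum_{j<m}a_j(\check f)\varphi_j.$$

With $B_n=\mathrm{Id}+nA^*A$, the minimizer is $\check f=B_n^{-1}\sum_if_\Sigma(Z_i-\cdot)/\nu(Z_i)$. The numbers

$$\Delta_{n,j}=\langle B_n^{-1}\varphi_j,\varphi_j\rangle$$

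depend only on $n$, $j$ and the noise.

**Proposition 4.1.** *Assume (A1). For every density $f\in\mathbb L^2(\mathbb R^+)$,*

$$\mathbb E\|\hat f_m-f\|^2\le\|f-f_m\|^2+(1\vee\|f\|^2)\sum_{j<m}\Delta_{n,j}.$$

All coefficients below the threshold are estimated at a polynomial rate:

**Theorem 4.1.** *Assume (A1). For every $0<k<k_\alpha$, there exists $c>0$ such that $\max_{j\le m_n(k)}\Delta_{n,j}\le n^{-c}$ for $n$ large enough.*

### 4.2. Lower bound and adaptive estimation

**Theorem 4.2.** *Assume (A1) and (A2). For all $s,D>0$, $\mathcal R_n(s,D)\ge(1+o(1))\,D\,m_n(k_\alpha)^{-s}$.*

Let $m^\star$ be the largest $m\in\{0,\dots,n\}$ such that $\sum_{j<m}\Delta_{n,j}\le e^{-\sqrt{\log n}}$. This choice involves neither $s$, $D$ nor $k_\alpha$. By Theorem 4.1, $\liminf m^\star/m_n(k_\alpha)\ge1$. Proposition 4.1 and Theorem 4.2 then give our main result.

**Corollary 4.1.** *Assume (A1) and (A2). For all $s,D>0$,*

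$$\mathcal R_n(s,D)\ \sim\sup_{f\in\mathcal F_s(D)}\mathbb E\|\hat f_{m^\star}-f\|^2\ \sim\ D\Big(\frac{2\kappa^{1/\alpha}}\alpha\Big)^s\Big(\frac{2(1+\alpha)}{k_\alpha\log n}\Big)^{s(1+1/\alpha)}.$$

*The ratio of the risk in Theorem 3.1(1) to $\mathcal R_n(s,D)$ tends to $(d\,k_\alpha)^{s(1+1/\alpha)}>1$.*

For the densities proportional to $x^{r-1}e^{-a/x-bx}$ of Section 2.2, this reads

$$\mathcal R_n(s,D)\sim D\,(432\,a)^s\,(k_{1/2}\log n)^{-3s}.$$

## 5. Concluding remarks

The exponent $1+1/\alpha$ can be explained as follows. A short pulse at position $x$ with high frequency $\xi$ has Laguerre index close to $x\xi^2/2$. The noise hides frequencies of order $(\log n)^{1/\alpha}$. The hidden pulses built in Section 6.8 lie at a distance of order $(\log n)/\xi$ from the origin, so their index is of order $\xi\log n$.

The two sides of $\Omega$ also have an informal meaning. Put $\eta=1-w^{1+\alpha}$ and view $\eta$ as a complex time for the stable semigroup. The axis $\Re w=0$ is where $\eta-1$ leaves the sector of holomorphy. The curve $\Gamma$ is where the density at time $\eta$ ceases to be square integrable near $0$ against $1/f_\Sigma$.

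We have no closed form for $k_\alpha$, and we have not studied the numerical computation of $\check f$. Noises lying between the Gamma laws and (A1), such as the lognormal law, are not covered.

## 6. Proofs

### 6.1. Formulae and two lemmas

We set $N=\log n$ and $\lambda=(N/\kappa)^{1/\alpha}$. Note that $N/\lambda\to0$ and $\lambda=n^{o(1)}$. From (2),

$$m_n(k)=\mu(k)N\lambda,\qquad\mu(k)=\frac\alpha2\Big(\frac k{2(1+\alpha)}\Big)^{1+1/\alpha}=\frac12\max_{b>0}\Big(\frac{kb}2-b^{1+\alpha}\Big). \tag{6}$$

The Laplace transform of $g$ is denoted by $\mathcal Lg$. Constants $C$ do not depend on $n$. By (A1), for each $\varepsilon>0$,

$$\big|\log|\Phi(p)|+\kappa\Re(p^\alpha)\big|\le\varepsilon|p|^\alpha+C_\varepsilon,\qquad p\in\overline{\mathbb H}. \tag{7}$$

The generating function of the Laguerre basis is

$$\sum_{j\ge0}\varphi_j(x)z^j=\frac{1+p}{\sqrt2}e^{-px},\qquad p=\frac{1+z}{1-z},\quad|z|<1. \tag{8}$$

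For $R>1$, the circle $|z|=r=(R-1)/(R+1)$ corresponds to the circle $\mathcal C_R$ with diameter $[1/R,R]$ in the $p$-plane. As $R\to\infty$, $\log(1/r)\sim2/R$.

The operator $\mathcal Hg=\frac12\big(-(xg')'+(x-1)g\big)$ satisfies $\mathcal H\varphi_j=j\varphi_j$. Hence $a_j(\mathcal Hg)=ja_j(g)$ whenever $g$ is smooth on $[0,\infty)$ with derivatives of at most polynomial growth.

**Lemma 6.1.** *Let $a,b\in\mathbb H$ and $0<\theta<1$. Then*

$$\Re(a^{1-\theta}b^\theta)\ge(\Re a)^{1-\theta}(\Re b)^\theta,\quad\text{with equality if }\arg a=\arg b, \tag{9}$$

$$\Re(a^{1+\alpha}b^\alpha)\le(\Re a)^{1+\alpha}\big(\Re(1/b)\big)^{-\alpha}. \tag{10}$$

**Proof of Lemma 6.1.** Inequality (9) is the concavity of $\log\cos$ on $(-\pi/2,\pi/2)$. For (10), put $c=a^{1+\alpha}b^\alpha$. We may assume $\Re c>0$. The number $(1+\alpha)\arg a+\alpha\arg b$ lies in $(-3\pi/2,3\pi/2)$ and has a positive cosine, so it lies in $(-\pi/2,\pi/2)$. Therefore $a=c^{1/(1+\alpha)}(1/b)^{\alpha/(1+\alpha)}$, and (9) applies. □

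Define

$$J(q)=2\Re(q^\alpha)-(2\Re q)^\alpha,\qquad q\in\overline{\mathbb H}.$$

By (9), $\Re(q^\alpha)\ge(\Re q)^\alpha$. Also $\Re(q^\alpha)\ge\cos(\pi\alpha/2)|q|^\alpha$. Thus $J(q)\asymp|q|^\alpha$. Applying (9) with $a=\frac12-iy$ and $b=q$ gives

$$2\Re\big(\gamma(y)^{1+\alpha}q^\alpha\big)\le J(q),\quad\text{with equality if }\arg q=\arg(\tfrac12-iy). \tag{11}$$

The next lemma turns a pulse into two densities of the ball. Given $x_0,\xi_0>0$, set

$$x_n=\frac{x_0N}\lambda,\qquad\xi_n=\xi_0\lambda,\qquad\ell=\frac{N^{2/3}}\lambda,\qquad M=\frac{x_n\xi_n^2}2=\frac{x_0\xi_0^2}2N\lambda. \tag{12}$$

Then $x_n\to0$, $\ell/x_n\to0$ and $\ell\xi_n\to\infty$.

**Lemma 6.2.** *Let $(\psi_n)$ be bounded in the Schwartz space, with $\mathbb L^2(\mathbb R)$-norms bounded away from $0$. Assume that*

$$G_n(x)=\ell^{-1/2}e^{i\xi_nx}\psi_n\big((x-x_n)/\ell\big) \tag{13}$$

*vanishes for $x<0$ and has integral zero. Let $s>0$, $0<D'<D$ and $h_n=\sqrt{2D'}M^{-s/2}\,\Re G_n/\|G_n\|$.*

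1. *We have $\|h_n\|^2\sim D'M^{-s}$, and $\sum_{j\le(1-\varepsilon)M}a_j^2(h_n)=o(M^{-s})$ for every $\varepsilon>0$.*
2. *Let $K>s/2$ be an integer and $\rho(x)=(1+x^2)^{-K}$. There exist $\eta>0$ and, for $n$ large, densities $f^\pm\in\mathcal F_s(D)$ such that $f^+-f^-=2h_n$ and $f^\pm\ge\eta\rho$ on $\mathbb R^+$.*

**Proof of Lemma 6.2.** Put $g_n=\sqrt2\,\Re G_n/\|G_n\|$. Since $\ell\xi_n\to\infty$, we have $\int G_n^2\to0$, and so $\|g_n\|\to1$.

In the variable $t=(x-x_n)/\ell$, multiplication by $x$ acts on the profile $\psi_n$ as $x_n(1+t\ell/x_n)$. Differentiation acts as $i\xi_n(1+(i\ell\xi_n)^{-1}\partial_t)$. So $\mathcal H/M$ acts as the identity plus a combination of finitely many fixed operators $t^a\partial_t^b$, with coefficients tending to $0$.

It follows that $\langle(\mathcal H/M)^rg_n,g_n\rangle\to1$ for every integer $r\ge0$. These are the moments of the measures $\sum_ja_j^2(g_n)\delta_{j/M}$. The measures therefore converge to $\delta_1$, and their moments of order $s$ converge to $1$. This proves (1), and also $|h_n|_s^2\to D'$.

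For a large enough constant $C$, the function

$$e_n(x)=CM^{-s/2}\ell^{-1/2}\rho\big((x-x_n)/\ell\big),\qquad x\ge0,$$

dominates $|h_n|$. It satisfies $\int e_n\to0$ and $\|e_n\|\lesssim M^{-s/2}$. The same change of variable gives $\|\mathcal H^Ke_n\|\lesssim(x_n/\ell^2)^KM^{-s/2}$. By Hölder's inequality,

$$|e_n|_s^2\le\|e_n\|^{2-s/K}\|\mathcal H^Ke_n\|^{s/K}\lesssim\Big(\frac{x_n}{\ell^2M}\Big)^s\to0.$$

Likewise $|\rho|_s<\infty$. Choose $\eta>0$ such that $\eta\int_0^\infty\rho<1$ and $\eta|\rho|_s+\sqrt{D'}<\sqrt D$. Then (2) holds with

$$f^\pm(x)=\Big(1-\int_0^\infty(\eta\rho+e_n)\Big)e^{-x}+\eta\rho(x)+e_n(x)\pm h_n(x).\qquad\square$$

Fix a nonzero $\chi\in C_c^\infty(0,1)$ and let

$$G_n^0(x)=\frac1{i\xi_n}\frac d{dx}\Big[\ell^{-1/2}e^{i\xi_nx}\chi(x/\ell)\Big]. \tag{14}$$

The norms $\|G_n^0\|$ are bounded, and Lemma 6.2 applies to $G_n=G_n^0(\cdot-x_n)$.

Let $m\sim m_n(k)$, and choose $x_0\xi_0^2/2>\mu(k)$. One of the two densities $f^\pm$ has squared bias at least $\sum_{j\ge m}a_j^2(h_n)\sim D'M^{-s}$. Letting $x_0\xi_0^2/2\downarrow\mu(k)$ and $D'\uparrow D$, we obtain

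$$\sup_{f\in\mathcal F_s(D)}\|f-f_m\|^2\sim Dm^{-s}\qquad\text{if }m\sim m_n(k),\ k>0. \tag{15}$$

### 6.2. Proof of Proposition 2.1

The two conditions are equivalent by Theorem A.1. By infinite divisibility, $\Phi=e^{-\Psi}$ on $\overline{\mathbb H}$, so $\Phi$ has no zero. Moreover $q\mapsto\exp(-R^{-\alpha}\Psi(Rq))$ is the Laplace transform of a probability on $\mathbb R^+$.

As $R\to\infty$, this transform tends to $e^{-\kappa q^\alpha}$ for real $q>0$. The probabilities thus converge weakly to the stable law, and their transforms converge uniformly on $\{q\in\overline{\mathbb H}:|q|=1\}$. Taking the logarithm of the modulus gives (A1). □

### 6.3. Proof of Proposition 2.2

(1) We have $\gamma(-y)=\overline{\gamma(y)}$ and $\gamma(0)=d$. For $y>0$, write

$$\zeta=\tfrac12-iy=\frac{\sin\theta}{\sin2\theta}e^{-i\theta},\quad0<\theta<\frac\pi2,\qquad\tau=1-\zeta^{1-\alpha}.$$

Then $\Im\tau>0$. By the strict concavity of $\log\sin$,

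$$\Im\big(\tau e^{-i(1+\alpha)\theta}\big)=(\sin\theta)^{1-\alpha}(\sin2\theta)^\alpha-\sin((1+\alpha)\theta)<0.$$

Hence $0<\arg\tau<(1+\alpha)\theta$, that is, $0<\arg\gamma<\theta$. In particular $\gamma\in\mathbb H$. Next,

$$\gamma'=i\,\frac{1-\alpha}{1+\alpha}\,\gamma^{-\alpha}\zeta^{-\alpha},\qquad\arg\gamma'=\frac\pi2+\alpha(\theta-\arg\gamma)\in\Big(\frac\pi2,\frac{(1+\alpha)\pi}2\Big).$$

So $\Im\gamma$ increases and $\Re\gamma$ decreases, with a bounded ratio of speeds. As $|\gamma(y)|\to\infty$, (1) follows.

(2) By symmetry, it is enough to consider a point $u+iv_1\in\Omega$ with $v_1>0$. By (1), the function $\omega(u+iv)-\omega(u+i(v_1-v))$ is harmonic on $\Omega\cap\{v>v_1/2\}$. It is bounded, and nonnegative on the boundary. By Theorem A.3 it is nonnegative, and we take $v=v_1$.

(3) The function $\omega$ extends harmonically across $i\mathbb R$ by reflection, so the limit exists. The harmonic function $\omega(w)-\Re w/d$ vanishes on $i\mathbb R$ and is positive on $\Gamma\setminus\{d\}$. It is therefore positive in $\Omega$, and Hopf's lemma gives $k_\alpha>1/d$.

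For the other bound, (11) gives

$$|\tau|\ge\Re(\tau e^{-i\alpha\theta})=\cos(\alpha\theta)-2^{\alpha-1}(\cos\theta)^\alpha.$$

The derivative of the right-hand side is $\alpha[(\sin\theta)^{2-\alpha}(\sin2\theta)^{\alpha-1}-\sin(\alpha\theta)]$. It is nonnegative, again by the concavity of $\log\sin$. Thus $|\gamma|\ge d$, and $\Omega$ contains the half-disc $\{w\in\mathbb H:|w|<d\}$. There the maximum principle yields $\omega(w)\le(4/\pi)\Re\arctan(w/d)$, and so $k_\alpha\le4/(\pi d)$. □

### 6.4. Proof of Proposition 3.1

By (8), the first column of $\mathbf\Sigma_m$ consists of the first Taylor coefficients of $z\mapsto\Phi(p)$. So the first column of $\mathbf\Sigma_m^{-1}$ consists of the Taylor coefficients $b_j$ of $1/\Phi(p)$, and

$$\sum_j\vartheta_j(x)z^j=\frac{(1+p)e^{-px}}{\sqrt2\,\Phi(p)}.$$

Parseval's identity on the circle $z=re^{i\theta}$ gives

$$\sum_jr^{2j}\,\mathbb E\vartheta_j^2(Z_1)=\frac1{4\pi}\int_{-\pi}^\pi|1+p|^2\,\mathcal Lf(2\Re p)\,\frac{\Phi(2\Re p)}{|\Phi(p)|^2}\,d\theta. \tag{16}$$

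By (7), the last ratio is $\exp(\kappa J(p)+o(R^\alpha))$, uniformly on $\mathcal C_R$. On this circle, $\Re(1/p)\ge1/R$. The equality case of (11), inequality (10) and the bound $\Re\gamma\le d$ show that

$$J(p)\le2d^{1+\alpha}R^\alpha=J(R),\qquad p\in\mathcal C_R.$$

Since $\mathcal Lf\le1$ on $\mathbb R^+$, the logarithm of (16) is at most $(2\kappa d^{1+\alpha}+o(1))R^\alpha$, uniformly in $f$. We multiply (16) by $r^{-2m}$ and optimize in $R$. This gives

$$\log\sup_fV_m(f)\le(1+o(1))\inf_R\big(4m/R+2\kappa d^{1+\alpha}R^\alpha\big)=(1+o(1))\,d\,Q(m).$$

For $f(x)=e^{-x}$, we have $\mathcal Lf(t)=1/(1+t)$. On the arc $|\theta|\le R^{-2}$, we have $p=R+O(1)$. The logarithm of (16) is then equivalent to $2\kappa d^{1+\alpha}R^\alpha$, and Theorem A.2 gives $\log V_m(f)\sim d\,Q(m)$.

In the same way, $\log\sum_jb_j^2r^{2j}\sim2\kappa R^\alpha$, and so $\log\sum_{j<m}b_j^2\sim Q(m)$. We conclude with

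$$\sum_{j<m}b_j^2\le\|\mathbf\Sigma_m^{-1}\|^2_{\rm op}\le\|\mathbf\Sigma_m^{-1}\|_F^2\le m\sum_{j<m}b_j^2.\qquad\square$$

### 6.5. Proof of Theorem 3.1

Let $k<1/d$ and $m=\lfloor m_n(k)\rfloor$. By (5) and Proposition 3.1, the maximal risk is at most $Dm^{-s}+n^{dk-1+o(1)}$.

Now let $k>1/d$. As $V_m$ increases with $m$, the risk at $f(x)=e^{-x}$ tends to infinity uniformly over $m\ge m_n(k)$. For all smaller $m$, (15) bounds the maximal squared bias from below by $(1+o(1))Dm_n(k)^{-s}$. Letting $k\to1/d$ proves (1).

For (2), let $k>1$. By Proposition 3.1, $\tilde m\le m_n(k)$ for $n$ large. We apply (15) and let $k\downarrow1$. □

### 6.6. Proof of Proposition 4.1

Let $g_j=B_n^{-1}\varphi_j$. Then

$$\Delta_{n,j}=\|g_j\|^2+n\|Ag_j\|^2,\qquad a_j(\check f)=\sum_{i=1}^n\frac{(g_j\star f_\Sigma)(Z_i)}{\nu(Z_i)}. \tag{17}$$

The mean of $a_j(\check f)$ is $n\langle Ag_j,Af\rangle=a_j(f)-\langle g_j,f\rangle$. Since $f\star f_\Sigma\le\nu$, its variance is at most $n\|Ag_j\|^2$. Its mean squared error is thus at most $(1\vee\|f\|^2)\Delta_{n,j}$. We sum over $j<m$. □

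### 6.7. Proof of Theorem 4.1

By (17), the function $h=g_j/\sqrt{\Delta_{n,j}}$ satisfies $a_j^2(h)=\Delta_{n,j}$ and

$$\|h\|^2+n\|Ah\|^2\le1. \tag{18}$$

We bound $a_j(h)$ uniformly over all functions satisfying (18).

• *Two bounds on $\mathcal Lh$.* The Cauchy-Schwarz inequality gives, for $p\in\mathbb H$,

$$|\mathcal Lh(p)|^2\le\frac1{2\Re p},\qquad|\mathcal Lh(p)|^2\le\frac1{n|\Phi(p)|^2}\int_0^\infty\nu(x)e^{-2x\Re p}dx. \tag{19}$$

By Fourier inversion, (7) and $\Re(p^\alpha)\ge(\Re p)^\alpha$, we have for $t\ge0$ and $0<\varepsilon<1$

$$f_\Sigma(x)\le\frac{e^{tx}}{2\pi}\int|\Phi(t+i\xi)|\,d\xi\le C_\varepsilon e^{tx-(1-\varepsilon)\kappa t^\alpha}.$$

The right-hand side is nondecreasing in $x$, so it also bounds $\nu(x)$. Take $p=1+\lambda q$ and $t=2\lambda\Re q$ in (19). We obtain, for each $0<\varepsilon<1$ and $n$ large,

$$|\mathcal Lh(1+\lambda q)|^2\le\min\big\{1,\ e^{N(J(q)-1+\varepsilon)}\big\},\qquad q\in\overline{\mathbb H}. \tag{20}$$

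Indeed, the second bound only has to be checked on the compact set $\{J\le1\}$. On that set, $N^{-1}\log|\Phi(1+\lambda q)|\to-\Re(q^\alpha)$ uniformly.

• *Passing to the domain $\Omega$.* For $|\arg P|<\pi\alpha/2$ and $\Re\tau>0$, set

$$E(P)=\frac{\mathcal Lh(1+\lambda P^{1/\alpha})}{(1+P)^2},\qquad H(\tau)=\int_0^\infty E(P)e^{-N\tau P}dP.$$

For $|\theta|<\pi/2$, integration along the ray $\arg P=\alpha\theta$ continues $H$ to the half-plane $\Re(\tau e^{i\alpha\theta})>0$. So $H$ is holomorphic in the sector $|\arg\tau|<(1+\alpha)\pi/2$. Since $|E(P)|\le1/(1+|P|^2)$, we have $|H|\le2$. Thus $w\mapsto H(w^{1+\alpha})$ is holomorphic and bounded by $2$ on $\mathbb H$.

Let $\tau=\gamma(y)^{1+\alpha}$ and choose $\theta=\arg(\frac12-iy)$. On the corresponding ray, write $P=q^\alpha$. By (11), $\Re(\tau P)=J(q)/2>0$, so the ray is admissible. The factor $e^{-N\tau P}$ then cancels the growth in (20) exactly, and

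$$|H(w^{1+\alpha})|\le2e^{-N(1-\varepsilon)/2},\qquad w\in\Gamma.$$

Apply Theorem A.3 to $\log|H(w^{1+\alpha})/2|+N(1-\varepsilon)\omega(w)/2$, first on $\Omega$ and then on the region to the right of $\Gamma$. With Proposition 2.2(2), this yields

$$|H(w^{1+\alpha})|\le2e^{-N(1-\varepsilon)\omega(\Re w)/2},\qquad w\in\mathbb H. \tag{21}$$

• *Inversion.* For $u>0$ and $|\arg P|<\pi\alpha/2$,

$$E(P)=\frac{N(1+\alpha)}{2\pi i}\int_{\Re w=u}H(w^{1+\alpha})\,e^{Nw^{1+\alpha}P}\,w^\alpha\,dw. \tag{22}$$

For real $P>0$, this is the Laplace inversion formula with the contour bent to the left. The bending is allowed because $H$ is bounded in its sector and is $O(1/|\tau|)$ in closed subsectors.

Along the line $\Re w=u$, the argument of $w^{1+\alpha}$ tends to $\pm(1+\alpha)\pi/2$. Hence $\Re(w^{1+\alpha}P)\le-c|w|^{1+\alpha}$ for large $|w|$, locally uniformly in $P$. So (22) extends to the whole sector by analyticity.

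In (22), take $P=q^\alpha$. Bound $H$ by (21) and $|e^{(N-1)w^{1+\alpha}P}|$ by (10). The remaining factor $|e^{w^{1+\alpha}P}w^\alpha|$ is integrable. For fixed $u$, uniformly for $q$ in a compact subset of $\mathbb H$, we get

$$|\mathcal Lh(1+\lambda q)|\le CN\exp\Big\{N\Big[u^{1+\alpha}\big(\Re(1/q)\big)^{-\alpha}-\frac{1-\varepsilon}2\,\omega(u)\Big]\Big\}. \tag{23}$$

• *Back to the coefficients.* Fix $\delta>0$ and take $R=\lambda/\delta$. By (8), (6) and Cauchy's inequality, for $j\le m_n(k)$,

$$|a_j(h)|\le r^{-j}(1+R)\max_{\mathcal C_R}|\mathcal Lh|\le n^{2\mu(k)\delta+o(1)}\max_{\mathcal C_R}|\mathcal Lh|.$$

We split $\mathcal C_R$ in two parts.

If $|p|\le8^{-1/\alpha}\lambda$, then $|\Phi(p)|\ge n^{-1/8-o(1)}$ by (7). Since $\nu$ is bounded and $\Re p\ge1/R$, (19) gives $|\mathcal Lh(p)|\le n^{-3/8+o(1)}$.

On the rest of $\mathcal C_R$, the point $q=(p-1)/\lambda$ stays away from $0$. It is within $O(1/\lambda)$ of the circle with diameter $[0,1/\delta]$, whose equation is $\Re(1/q)=\delta$. So $q$ stays in a compact subset of $\mathbb H$, and (23) applies.

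Take $u=b\delta$, where $b$ attains the maximum in (6) for $k_\alpha$. Then $|a_j(h)|\le n^{\max(E_1,E_2)+o(1)}$, with

$$E_1=2\mu(k)\delta-\frac38,\qquad E_2=\delta\Big[2\mu(k)+b^{1+\alpha}-\frac{1-\varepsilon}2\,\frac{\omega(b\delta)}\delta\Big].$$

As $\delta,\varepsilon\to0$, the bracket tends to $2\mu(k)-2\mu(k_\alpha)<0$. Both exponents are therefore negative for small fixed $\delta$ and $\varepsilon$. □

### 6.8. Proof of Theorem 4.2

We may assume that $\Sigma_1$ has all its moments. Indeed, suppose that it is infinitely divisible with Lévy measure $\Pi$. The decomposition $\Pi=e^{-x}\Pi+(1-e^{-x})\Pi$ writes it as an independent sum $\Sigma'+\Sigma''$, where $\Sigma'$ has transform $\Phi(p+1)/\Phi(1)$. The variable $\Sigma'$ satisfies (A1) with the same $\alpha$ and $\kappa$, and has all its moments. Adding $\Sigma''$ to the data cannot decrease the minimax risk.

• *A multiplier.* Let $W$ be holomorphic in $\Omega$ with $\Re W=\omega$. It extends by reflection across both boundary curves, and we normalize it by $W(0)=0$. On $i\mathbb R$, $W$ is imaginary and $W'$ is real, with $W'(0)=k_\alpha$.

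Fix $\varepsilon>0$ and $v_0>0$ such that $W'(-iv_0)>0$, and put $\beta=\frac12+2\varepsilon$. Define

$$\Theta(q)=\sqrt N\int_{\mathbb R}\exp\Big\{N\Big[(-iv)^{1+\alpha}q^\alpha-\beta W(-iv)-\varepsilon(v-v_0)^2\Big]\Big\}dv.$$

As $1+\alpha<2$, this is an entire function of $q^\alpha$. For $q\in\overline{\mathbb H}$ we have $\Re((-iv)^{1+\alpha}q^\alpha)\le0$, so $|\Theta(q)|\le C$.

In the variable $w=-iv$, the Gaussian factor is $\exp(N\varepsilon(w+iv_0)^2)$. It decays fast enough in $\Omega$ to move the contour from $i\mathbb R$ to $\Gamma$. On the Lipschitz graph $\Gamma$, we have $\Re W=1$, $\Re w\le1$ and (11). Therefore

$$|\Theta(q)|^2\le C\min\big\{1,\ Ne^{N(J(q)-1-2\varepsilon)}\big\},\qquad q\in\overline{\mathbb H}. \tag{24}$$

• *Near one frequency, the multiplier is a delay.* Define $\xi_0,x_0>0$ by

$$(1+\alpha)(v_0\xi_0)^\alpha=\beta W'(-iv_0),\qquad x_0=\alpha v_0^{1+\alpha}\xi_0^{\alpha-1}.$$

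With these values in (12),

$$M=\frac\alpha2(v_0\xi_0)^{1+\alpha}N\lambda=m_n\big(2\beta W'(-iv_0)\big). \tag{25}$$

At $q=i\xi_0$ and for $v>0$, the bracket in the definition of $\Theta$ equals $-iS(v)-\varepsilon(v-v_0)^2$. Here $S(v)=v^{1+\alpha}\xi_0^\alpha-i\beta W(-iv)$ is real, and $S'(v_0)=0$. Setting $v=v_0+t/\sqrt N$, dominated convergence gives

$$|\Theta(i\xi_0)|\to\Big|\int e^{-(\varepsilon+iS''(v_0)/2)t^2}dt\Big|>0. \tag{26}$$

Next we claim that

$$\big|\Theta(q)\,e^{Nx_0(q-i\xi_0)}\big|\le C\qquad\text{for complex }q\text{ with }|q-i\xi_0|\le N^{-1/2}. \tag{27}$$

To see this, write $\tau_v=(-iv)^{1+\alpha}$ and $q_0=i\xi_0$. Then

$$\tau_vq^\alpha+x_0(q-q_0)=\tau_vq_0^\alpha+(\tau_v-\tau_{v_0})(q^\alpha-q_0^\alpha)+\big[\tau_{v_0}(q^\alpha-q_0^\alpha)+x_0(q-q_0)\big].$$

The first term has a nonpositive real part. The second has modulus at most $CN^{-1/2}(|v-v_0|+|v-v_0|^2)$. The third is $O(1/N)$, because $\alpha\tau_{v_0}q_0^{\alpha-1}=-x_0$. The left-hand side of (27) is thus at most $C\int\exp(C|t|+Ct^2/\sqrt N-\varepsilon t^2)\,dt$, which is bounded for $n$ large.

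• *The two densities.* With $G_n^0$ given by (14), define $G_n$ by

$$\mathcal LG_n(p)=\Theta\Big(\frac{p+1}\lambda\Big)\mathcal LG_n^0(p).$$

The multiplier is holomorphic and bounded for $\Re p>-1$. By the Paley-Wiener theorem and Cauchy's estimates, $G_n$ is a Schwartz function vanishing for $x<0$. Its integral is zero, like that of $G_n^0$.

Write $G_n$ in the form (13). Taking $p=i\xi_n+it/\ell$, we find

$$\int e^{-ity}\psi_n(y)\,dy=\mathcal L\chi(it)\Big(1+\frac t{\ell\xi_n}\Big)T_n(t),\qquad T_n(t)=e^{itx_0N^{1/3}}\,\Theta\Big(i\xi_0+\frac{it}{N^{2/3}}+\frac1\lambda\Big).$$

For $|t|\le N^{1/6}/4$, (27) and Cauchy's estimates give $|T_n^{(j)}(t)|\le C_jN^{-j/6}$; recall that $N/\lambda\to0$. For larger $|t|$, the boundedness of $\Theta$ on $\mathbb H$ gives $|T_n^{(j)}(t)|\le C_j\lambda^j\le C_j'|t|^{6j/\alpha}$. So $(\psi_n)$ is bounded in the Schwartz space.

By (26) and (27), $|T_n(t)|$ tends to a positive constant for each $t$. Hence the $\mathbb L^2$-norms of $\psi_n$ are bounded away from $0$. Given $D'<D$, Lemma 6.2 now provides $h_n$ and $f^\pm\in\mathcal F_s(D)$.

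• *The two densities cannot be distinguished.* Choose $0<\delta<1$ such that $(1-\delta)(1+2\varepsilon)>1+\varepsilon$. By (7) and $J(p)\asymp|p|^\alpha$, there exists $\kappa'>\kappa$ such that

$$|\Phi(p)|^2e^{\kappa'(2\Re p)^\alpha}\le Ce^{-(1-\delta)\kappa J(p)},\qquad p\in\overline{\mathbb H}.$$

We have $NJ((p+1)/\lambda)=\kappa J(p+1)\le\kappa J(p)+C$. Since $\min(1,x)\le x^{1-\delta}$, (24) gives, for $n$ large,

$$\Big|\Theta\Big(\frac{p+1}\lambda\Big)\Phi(p)\Big|^2\le n^{-1-\varepsilon}e^{-\kappa'(2\Re p)^\alpha},\qquad p\in\overline{\mathbb H}.$$

Put $\bar h_n=h_n\star f_\Sigma$, and note that $|\bar h_n|\le C|G_n\star f_\Sigma|$. Plancherel's identity on the line $\Re p=t/2$ yields

$$\int_0^\infty\bar h_n^2(x)e^{-tx}dx\le Cn^{-1-\varepsilon}e^{-\kappa't^\alpha},\qquad t\ge0. \tag{28}$$

As $\rho$ decreases on $\mathbb R^+$, we have $f^-\star f_\Sigma\ge\eta\rho F_\Sigma$. So the chi-square divergence between the two laws of $Z_1$ is at most

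$$C\int_0^1\frac{\bar h_n^2}{F_\Sigma}+C\int_1^\infty\frac{\bar h_n^2}\rho. \tag{29}$$

For the first integral, optimize (28) in $t$ and use Theorem A.1. Since $\kappa'>\kappa$, there exists $\delta'>0$ such that

$$\int_0^x\bar h_n^2\le Cn^{-1-\varepsilon}e^{-I_{\kappa'}(x)}\le Cn^{-1-\varepsilon}F_\Sigma(x)^{1+\delta'},\qquad0<x\le1.$$

Summing over the sets $\{2^{-j-1}<F_\Sigma\le2^{-j}\}$, $j\ge0$, shows that the first integral in (29) is $O(n^{-1-\varepsilon})$.

For the second integral, fix an integer $j\ge2$. The integrals $\int h_n^2\rho^{-j}$ are bounded, by (13). So are the integrals $\int\bar h_n^2\rho^{-j}$, by Minkowski's inequality and the moments of $\Sigma_1$. Hölder's inequality and (28) at $t=0$ give

$$\int\bar h_n^2\rho^{-1}\le\Big(\int\bar h_n^2\Big)^{1-1/j}\Big(\int\bar h_n^2\rho^{-j}\Big)^{1/j}\le Cn^{-(1+\varepsilon)(1-1/j)}.$$

This is $o(1/n)$ if $j$ is large. Thus (29) is $o(1/n)$, and the laws $\mathbb P^\pm$ of the two samples satisfy $\int d\mathbb P^+\wedge d\mathbb P^-\to1$.

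• *Conclusion.* Every estimator satisfies $\|\hat f-f^+\|^2+\|\hat f-f^-\|^2\ge2\|h_n\|^2$. Therefore

$$\mathcal R_n(s,D)\ge\|h_n\|^2\int d\mathbb P^+\wedge d\mathbb P^-=(1+o(1))\,D'M^{-s}.$$

Finally let $D'\uparrow D$, $\varepsilon\downarrow0$ and $v_0\downarrow0$. Then $2\beta W'(-iv_0)\to k_\alpha$, and (25) gives the result. □

## References

[1] Barndorff-Nielsen, O. and Halgreen, C. (1977) Infinite divisibility of the hyperbolic and generalized inverse Gaussian distributions. *Z. Wahrsch. Verw. Gebiete* **38**, 309-311.

[2] Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987) *Regular Variation.* Cambridge University Press.

[3] Butucea, C. and Tsybakov, A. B. (2008) Sharp optimality in density deconvolution with dominating bias, I and II. *Theory Probab. Appl.* **52**, 24-39 and 237-249.

[4] Comte, F., Cuenod, C.-A., Pensky, M. and Rozenholc, Y. (2017) Laplace deconvolution on the basis of time domain data and its application to dynamic contrast-enhanced imaging. *J. R. Stat. Soc. Ser. B* **79**, 69-94.

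[5] Comte, F. and Genon-Catalot, V. (2018) Laguerre and Hermite bases for inverse problems. *J. Korean Statist. Soc.* **47**, 273-296. We follow the preprint of October 4, 2017.

[6] Dardé, J. and Ervedoza, S. (2019) On the cost of observability in small times for the one-dimensional heat equation. *Anal. PDE* **12**, 1455-1488.

[7] Donoho, D. L. (1994) Statistical estimation and optimal recovery. *Ann. Statist.* **22**, 238-270.

[8] Dussap, F. (2021) Anisotropic multivariate deconvolution using projection on the Laguerre basis. *J. Statist. Plann. Inference* **215**, 23-46.

[9] Efromovich, S. (1997) Density estimation for the case of supersmooth measurement error. *J. Amer. Statist. Assoc.* **92**, 526-535.

[10] Fan, J. (1991) On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* **19**, 1257-1272.

[11] Mabon, G. (2017) Adaptive deconvolution on the non-negative real line. *Scand. J. Statist.* **44**, 707-740.

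[12] Meister, A. (2009) *Deconvolution Problems in Nonparametric Statistics.* Lecture Notes in Statistics 193, Springer.

[13] Ransford, T. (1995) *Potential Theory in the Complex Plane.* Cambridge University Press.

[14] Vareschi, T. (2015) Noisy Laplace deconvolution with error in the operator. *J. Statist. Plann. Inference* **157/158**, 16-35.

[15] Yosida, K. (1960) Fractional powers of infinitesimal generators and the analyticity of the semi-groups generated by them. *Proc. Japan Acad.* **36**, 86-89.

## Appendix A. Tauberian theorems and maximum principle

The first two statements are the power cases of Theorems 4.12.9 and 4.12.1 of Bingham *et al.* (1987). The third is a case of Theorem 3.6.9 of Ransford (1995).

**Theorem A.1** (de Bruijn). *Let $\Sigma\ge0$, $\kappa>0$ and $0<\alpha<1$. Then $\log\mathbb Ee^{-t\Sigma}\sim-\kappa t^\alpha$ as $t\to\infty$ if and only if $\log\mathbb P(\Sigma\le x)\sim-I_\kappa(x)$ as $x\downarrow0$.*

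**Theorem A.2** (Kohlbecker). *Let $c_j\ge0$ and $B,\alpha>0$. If $\log\sum_jc_je^{-jt}\sim Bt^{-\alpha}$ as $t\downarrow0$, then $\log\sum_{j<m}c_j\sim\inf_{t>0}(mt+Bt^{-\alpha})$ as $m\to\infty$.*

**Theorem A.3.** *Let $g$ be subharmonic and bounded above on a domain contained in $\mathbb H$. If $\limsup g\le0$ at every finite boundary point, then $g\le0$.*
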